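# Max-Cover in Map-Reduce by Double Counting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chierichetti, Kumar, and Tomkins proved that a randomized Map-Reduce algorithm can order a family of sets, in polylogarithmically many steps, so that for every $k$ the first $k$ sets are a $(1-1/e-\epsilon)$-approximation to Max-k-Cover. We give a short, self-contained proof of this theorem. We use a plain form of the known random-order voting algorithm, and replace its analysis by one double count, which shows that a round of voting removes an $\epsilon$ fraction of the competing element–set memberships in expectation.

For $m$ sets over $n\ge 2$ elements, the approximation holds on every run, and the number of steps is $O(\epsilon^{-2}\log n\log(nm))$ with high probability. Each step takes linear time and logarithmic memory.

**Keywords.** Maximum cover, Map-Reduce, Random order, Double counting

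## 1. INTRODUCTION

Suppose a publisher wants to choose articles that together reach as many readers as possible, but does not yet know how many articles it can afford. The greedy algorithm ranks the articles so that every prefix is within a factor $1-1/e$ of the best choice of that size. It makes one decision at a time, however, and on a large log each decision may cost a pass over the data.

Chierichetti, Kumar, and Tomkins [5] showed that almost the same guarantee is possible in few passes. Their algorithm, MrGreedy, achieves $1-1/e-O(\epsilon)$ on every prefix. With high probability it uses $O(\epsilon^{-10}\log^2 n\log\Delta)$ Map-Reduce steps, where $\Delta$ is the largest number of sets sharing an element.

The difficulty in such a theorem lies in proving progress. Adding large, nearly disjoint sets together is clearly safe, but one must show that a few such additions exhaust the instance. For this, [5] imports a sampling lemma of Berger, Rompel, and Shor [2]. The simplest later proof that we know, by Blelloch, Peng, and Tangwongsan [3], lets each element vote for the first set containing it in a random order. It then estimates, from the degrees of the elements, how likely each set is to collect enough votes.

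**Our contributions.** We show that this estimate is unnecessary. Consider the moment at which an element votes. Its choice is uniform among the sets containing it, so its chance of choosing a winner is exactly the fraction of those sets that would win if they came next. Multiplying by its degree and summing over the elements gives a quantity that is large for every order. This is the entire progress argument (Lemma 5). It has no case distinction, no classification by degree, and no tail bound.

With it we prove the theorem of [5] in full, using no outside lemma. For $n\ge2$ and $\epsilon\in(0,1)$:

- On every run, every prefix of the output is a $(1-1/e-\epsilon)$-approximation (Theorem 4).
- With high probability there are $O(\epsilon^{-2}\log n\log(nm))$ rounds (Theorem 6).
- A round takes $O(1)$ Map-Reduce steps, each with linear time, linear output, and logarithmic memory (Section 4.1).

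Since $m\le n\Delta$, the number of steps is $O(\epsilon^{-2}\log n\,(\log n+\log\Delta))$, which is within the bound of [5] in the nontrivial case $\Delta\ge2$. The algorithm we analyze is essentially that of [3], and our contribution is the analysis. For completeness, we also derive the approximation guarantee of MrGreedy itself in a few lines.

**Organization of the paper.** Section 2 fixes the problem and the model, and Section 3 reviews earlier proofs. Section 4 gives the algorithm, its analysis, and its implementation. Section 5 concludes.

## 2. PRELIMINARIES

### 2.1 The Max-k-Cover problem

The input is a family $\mathcal S$ of $m$ non-empty sets whose union $X$ has $n\ge2$ elements. For $1\le k\le m$, let $\mathrm{OPT}_k$ be the largest size of a union of $k$ sets of $\mathcal S$. A *membership* is a pair $(S,x)$ with $x\in S$.

**Definition 1 (Prefix-optimality [5]).** *A list of sets from $\mathcal S$ is* $\beta$-prefix-optimal *if, for every $k$ up to its length, its first $k$ sets cover at least $\beta\cdot\mathrm{OPT}_k$ elements.*

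### 2.2 The Map-Reduce model

A Map-Reduce step [6] transforms records one by one, groups the results by key, and passes each group to a reducer. We adopt the three requirements of [5].

- The number of steps is polylogarithmic.
- Each step runs in linear time and produces output of linear size.
- A mapper or reducer stores only $O(1)$ words of $O(\log(nm))$ bits. In particular, it cannot store a whole set.

### 2.3 The classical Greedy algorithm

Greedy repeatedly appends a set with the most uncovered elements. Its output is $(1-1/e)$-prefix-optimal [9]. The reason is that if no set has more than $\tau$ uncovered elements, then the current coverage falls short of $\mathrm{OPT}_k$ by at most $k\tau$. Lemma 3 repeats this standard argument for batches of sets.

## 3. RELATED WORK

Earlier proofs follow three main approaches.

**Independent sampling.** The algorithms of [2] and [5] group sets by size and elements by degree. Within each pair of groups, they either take one dominant set or draw a sample and test its overlap. To obtain prefix-optimality, [5] also identifies the heavily overlapping members of a sample and bounds their number. Dhulipala, Dinitz, Łącki, and Mitrović [7] give a much plainer sampling algorithm for Set-Cover. Its approximation holds in expectation and rests on the analysis of an adversarial sampling process.

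**Voting.** Rajagopalan and Vazirani [10] used random-order voting for parallel Set-Cover. Blelloch, Peng, and Tangwongsan [3] developed it into their *maximal nearly independent set* primitive, and obtained a $(1-1/e-\epsilon)$-approximation for max cover with polylogarithmic depth and linear total work. This is the closest work to ours. The size thresholds, the voting rule, and the use of memberships to measure progress are all found there.

Their progress proof sorts the elements of each set by degree and splits them at a quantile. It uses the low-degree part to bound the probability that the set is selected, and the high-degree part to bound the number of memberships then removed. The product is a fraction of order $\epsilon^2$. Lemma 5 dispenses with the split and both estimates, and gives the fraction $\epsilon$. We do not pursue linear total work, which is not part of the theorem of [5].

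Our proof is similar in spirit to the short analysis of random-priority maximal independent set by Métivier, Robson, Saheb-Djahromi, and Zemmari [8], where degrees also cancel against probabilities of coming first.

**Adaptive sequencing.** For general monotone submodular functions, Balkanski, Rubinstein, and Singer [1] draw a random sequence of candidates, search for a position at which to cut it, and accept the prefix. Chen, Dey, and Kuhnle [4] give an efficient refinement. These analyses use the fact that the next candidate is good with probability equal to the fraction of candidates that are still good. We use the same fact, but apply it separately at each element, to the sets containing that element. No cut position is then needed, either in the algorithm or in the proof.

## 4. THE VoteGreedy ALGORITHM

Fix $\epsilon\in(0,1)$. An *election* in a finite family $\mathcal A$ of non-empty sets proceeds as follows. The sets are placed in a uniformly random order. Each element of their union *votes* for the first set containing it. A set $A$ *wins* if it receives at least $(1-\epsilon)|A|$ votes.

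The algorithm holds elections among the sets of nearly maximum size. Covered elements are deleted, so inside the algorithm $|S|$ counts the uncovered elements of $S$. Sets keep their names as they shrink, and the output is a list of names.

**Algorithm 1** The VoteGreedy algorithm.

```
1  τ = n
2  while τ ≥ 1 do
3      while some set has size greater than (1 − ε)τ do
4          Hold an election among all such sets
5          Append the winners to the list, in any order
6          Delete every element of every winner from all sets
7      τ = (1 − ε)τ
8  Append all unlisted sets, in any order
```

An iteration of the outer loop is a *phase*, and an iteration of the inner loop is a *round*. The sets taking part in an election are *active*. The first set in an election always wins, so every round covers a new element and the algorithm always terminates.

We begin with the approximation. Consider any list that is built by appending batches of sets.

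**Definition 2 (Greedy batch).** *Let $0<\alpha\le1$. A batch is* $\alpha$-greedy *if there is a $\tau\ge0$ such that (i) before the batch, every set has at most $\tau$ uncovered elements, and (ii) for each $j$ up to its length, the first $j$ sets of the batch cover at least $\alpha j\tau$ new elements.*

**Lemma 3.** *A list made of $\alpha$-greedy batches is $(1-e^{-\alpha})$-prefix-optimal.*

*Proof.* Fix $k$ and truncate the list to its first $k$ sets. Let the *gap* $g$ be $\mathrm{OPT}_k$ minus the number of elements covered so far, or $0$ if this is negative. Before a batch, the $k$ optimal sets contain at most $k\tau$ uncovered elements, so $g\le k\tau$. If the batch has $j$ sets, the gap after it is at most
$$\max(0,\;g-\alpha j\tau)\;\le\; g\,(1-\alpha j/k)\;\le\; g\,e^{-\alpha j/k}.$$
The batch lengths sum to $k$, so the final gap is at most $e^{-\alpha}\,\mathrm{OPT}_k$. □

**Theorem 4.** *On every run, VoteGreedy outputs a $(1-1/e-\epsilon)$-prefix-optimal ordering of $\mathcal S$.*

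*Proof.* By lines 1, 3, and 7, no set ever has size greater than $\tau$. Each winner has at least $(1-\epsilon)^2\tau$ voters, all previously uncovered, and different winners have disjoint sets of voters. Hence the winners of a round form a $(1-\epsilon)^2$-greedy batch, however they are ordered. At line 8 we have $\tau<1$, so all sets are empty and the last batch satisfies Definition 2 with threshold $0$.

Lemma 3 gives the ratio $1-e^{-(1-\epsilon)^2}$. This is at least $1-1/e-\epsilon$, because the derivative of $e^{-u^2}$ has absolute value at most $1$. □

We now bound the number of rounds. The next lemma is the heart of the proof.

**Lemma 5.** *Let $K$ be the union of the winners of an election in $\mathcal A$. Then*
$$\mathbf E\Big[\sum_{A\in\mathcal A}|A\cap K|\Big]\;\ge\;\epsilon\sum_{A\in\mathcal A}|A|.$$

*Proof.* Reveal the order one set at a time, so that an element votes when the first set containing it appears. Call $A$ *fresh* at a given time if at most $\epsilon|A|$ of its elements voted strictly earlier. Thus a set wins exactly when it is fresh at the time it appears. For each element $x$ of $\bigcup\mathcal A$, let $d(x)$ be the number of sets of $\mathcal A$ containing $x$. Let $f(x)$ be the number of these sets that are fresh when $x$ votes.

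*Count by sets.* List the elements of a set $A$ by voting time, breaking ties arbitrarily. Each of the first $\lceil\epsilon|A|\rceil$ has fewer than $\epsilon|A|$ predecessors, so it votes while $A$ is fresh. Hence, for every order,
$$\sum_x f(x)\;\ge\;\epsilon\sum_{A\in\mathcal A}|A|. \tag{1}$$

*Count by elements.* Fix $x$, and condition on the sequence of all sets that appear before $x$ votes. This sequence determines which sets are fresh when $x$ votes. None of its members contains $x$, and by symmetry the next set is uniform among the $d(x)$ sets that do. So $x$ votes for a winner, and therefore lies in $K$, with conditional probability $f(x)/d(x)$. Averaging gives
$$d(x)\Pr[x\in K]\;\ge\;\mathbf E[f(x)]. \tag{2}$$

Since $\sum_A|A\cap K|=\sum_{x\in K}d(x)$, summing (2) over $x$ and applying (1) proves the lemma. □

**Theorem 6.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, VoteGreedy performs $O(\epsilon^{-2}\log n\log(nm/\delta))$ rounds.*

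*Proof.* Fix a phase. Let $\Phi_r$ be the total size of its active sets after $r$ rounds, with $\Phi_r=0$ once the phase has ended. Sets only shrink, so no set becomes active during the phase. By Lemma 5,
$$\mathbf E[\Phi_{r+1}]\le(1-\epsilon)\,\mathbf E[\Phi_r].$$
As $\Phi_0\le mn$, the phase lasts more than $r$ rounds with probability $\Pr[\Phi_r\ge1]\le mn\,e^{-\epsilon r}$.

A phase can contain a round only if its interval $((1-\epsilon)\tau,\tau]$ contains an integer. These intervals are disjoint, so at most $n$ phases qualify. By a union bound, with probability at least $1-\delta$ no phase exceeds $\lceil\epsilon^{-1}\ln(mn^2/\delta)\rceil$ rounds. Finally, there are at most $1+\epsilon^{-1}\ln n$ phases. □

Taking $\delta=(nm)^{-c}$ for any constant $c>0$ gives the bound stated in the introduction.

### 4.1 Realization in Map-Reduce

We keep one record $\langle S,x\rangle$, with $O(1)$ extra fields, for each surviving membership. We assume that $\epsilon$ fits in a word. The driver supplies the round number and the integer threshold $\lfloor(1-\epsilon)\tau\rfloor$.

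The basic operation groups the records by set or by element, computes a count or a minimum in each group, and copies the result to the records of that group. A reducer does this with two scans and $O(1)$ words. If only one scan is allowed, one step emits the result as an extra record, and a second step uses a secondary key to receive it ahead of the rest of its group.

A round consists of four such operations.

1. *By set:* count the records. If the set is active, draw a random priority of $\lceil2\log_2m\rceil$ bits and attach it to them.
2. *By element:* among the records of active sets, mark as the vote the one of least priority, breaking ties by set name.
3. *By set:* count the votes. If the set wins, mark its records and output its name with the round number.
4. *By element:* if any record belongs to a winner, discard the whole group.

One further step tests whether any set is active. Line 8 is a single join of the input names with the output names. The list is the concatenation of the batches, and no sorting within a batch is needed. Every step has linear time and output, and uses $O(1)$ words of memory.

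It remains to account for tied priorities. Theorem 4 holds for arbitrary orders, so it is unaffected. With probability at least $1-\binom m2/m^2\ge1/2$ the priorities in a round are distinct, and conditioned on this the order is uniform. Lemma 5 therefore holds with $\epsilon/2$ on its right-hand side, which changes Theorem 6 only by a constant factor. All three requirements of Section 2.2 are met, and the proof of the main theorem is complete.

### 4.2 Weighted version

Suppose the elements have positive weights $w(x)$, sums of which fit in $O(1)$ words, and let $\epsilon\le1/2$. Measure sizes, votes, and coverage by weight. Start at $\tau=w(X)$, and run phases while $\tau\ge\epsilon\,w(X)/n$. There are $L=O(\epsilon^{-1}\log(n/\epsilon))$ phases.

Lemma 3 and the argument of Theorem 4 apply unchanged to prefixes that end before line 8. At line 8, each uncovered element weighs at most $\tau<\epsilon\,w(X)/n$. Every longer prefix therefore covers weight at least $(1-\epsilon)w(X)\ge(1-\epsilon)\mathrm{OPT}_k$. So the ratio is again $1-1/e-\epsilon$.

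In Lemma 5, replace the first $\lceil\epsilon|A|\rceil$ elements by the shortest initial segment of weight at least $\epsilon\,w(A)$. Then (1) becomes $\sum_xw(x)f(x)\ge\epsilon\sum_Aw(A)$. Multiplying (2) by $w(x)$ and summing gives the weighted lemma.

In a phase, $\Phi_0\le m\tau$, and $\Phi_r>\tau/2$ until the phase ends. So the phase exceeds $r$ rounds with probability at most $2me^{-\epsilon r/2}$, allowing for ties. A union bound over the $L$ phases gives
$$O\big(\epsilon^{-2}\log(n/\epsilon)\log(nm/(\epsilon\delta))\big)$$
rounds with probability at least $1-\delta$. Unlike the reduction in [5], this does not enlarge the instance. We do not treat the budgeted variant sketched there.

### 4.3 Discussions

**The constant in Lemma 5 is best possible.** Take $m$ sets of size $s$ that share a core of $c=\lfloor\epsilon s\rfloor+1$ elements and are otherwise disjoint. Only the first set wins, and it removes $s+(m-1)c$ of the $ms$ memberships. This fraction tends to $\epsilon$ as $m$ and $s$ grow.

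**The approximation guarantee of MrGreedy.** Lemma 3 also yields the guarantee for the original algorithm [5, Theorem 7]. Let $\epsilon<1/9$. MrGreedy runs through thresholds $\tau=(1+\epsilon^2)^i$ in decreasing order, starting from a value at least $n$. Its candidates are the sets with at least $\tau/(1+\epsilon^2)\ge(1-\epsilon)\tau$ uncovered elements. It lowers $\tau$ only when no candidate remains, so no set has more than $\tau$ uncovered elements.

A batch is either a single candidate, which is $(1-\epsilon)$-greedy, or $b$ candidates that together cover at least $(1-8\epsilon^2)b\tau$ new elements. In the second case, a member is *bad* if it shares more than $4\epsilon\tau$ uncovered elements with the other members. Bad members are placed last.

We count bad members as in [5]. An element lying in $t\ge2$ members accounts for $t\le2(t-1)$ shared memberships, and the numbers $t-1$ sum to at most $8\epsilon^2b\tau$. So at most $4\epsilon b$ members are bad. Among the first $j$ members, at least $\min(j,(1-4\epsilon)b)\ge(1-4\epsilon)j$ are therefore not bad, and each of these has at least $(1-5\epsilon)\tau$ unshared new elements. The batch is thus $(1-9\epsilon)$-greedy, and Lemma 3 gives the ratio $1-1/e-O(\epsilon)$ on every prefix. Our bound on the number of rounds concerns VoteGreedy only.

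## 5. CONCLUSIONS

The theorem of Chierichetti, Kumar, and Tomkins follows from two facts about random-order voting. Winners have disjoint sets of voters, which gives the approximation on every prefix. An element's vote is uniform given everything that precedes it, which gives progress in every round. The second fact relies on having individual elements that can vote. It would be interesting to find an equally direct count for general monotone submodular functions.
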